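# The Price of Randomly Signed Outliers in Sparse Regression: Average Case Bounds under Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minsker and Shen asked for optimal prediction guarantees in sparse regression with an incoherent design and randomly placed, randomly signed outliers of unrestricted magnitude. We determine the optimal rate when, as in their model, the sub-Gaussian noise coordinates are independent but need not share a distribution. With $n$ observations, $p\ge n$ features, sparsity $s\le p^{0.99}$ and $o$ outliers, the minimax prediction error is of order
$$\sigma^2\left[\frac{s\log p}{n}+\Big(\frac on\Big)^{4/3}\Big(\frac{s\log p}{n}\Big)^{2/3}\right].$$
This holds for every design that satisfies their assumptions and whose entries have a bounded empirical fifth moment. Here the outlier magnitudes may depend on the signal; if they must be deterministic, our lower bound loses a factor $(\log p)^{2/3}$. The matching estimator uses $s$, $o$ and $\sigma$, and it can be replaced by a convex program under an extra condition on the entries of the design. For identically distributed noise and centered columns, the second term disappears.

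*Keywords:* minimax lower bounds, incoherence, robustness, skewness

## 1. Introduction

Consider the linear model with corrupted responses
$$Y=X\beta_*+\sqrt n\,\theta_*+\xi. \tag{1}$$
The design $X\in\mathbb R^{n\times p}$ is fixed and has columns of length $\sqrt n$. The signal $\beta_*$ has support $S$ of size $s$, and the outlier vector $\theta_*$ has support $O$ of size $o$. The coordinates of $\xi$ are independent, centered and sub-Gaussian with variance $\sigma^2$. An estimator is judged by its prediction error $\mathcal R(\hat\beta)=\frac1n\|X(\hat\beta-\beta_*)\|^2$.

Two regimes are well understood for designs with properties of restricted eigenvalue type. For arbitrary outliers, the contamination costs about $(o/n)^2$: see Gao [10] for the lower bound, and Dalalyan and Thompson [5] and Minsker et al. [14] for convex estimators. Kotekal and Gao [12] and Diakonikolas et al. [7] gain logarithmic factors over this term in more structured contamination models. At the other extreme, d'Orsi et al. [9] proved that if the *total* errors are independent and symmetric, then a constant fraction of outliers leaves the rate $s\log(p)/n$ unchanged.

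Minsker and Shen [15] brought model (1) into the average case framework of Candès and Plan [3] and Tropp [19]. There the supports and signs are random, and the design only has to satisfy bounds on its coherence, entries and norm. Their Theorem 2.4 gives the robust Lasso the rate $\sigma^2s\log(p)/n$, free of $o$, when all nonzero entries of $\beta_*$ and $\theta_*$ are large. Their Remark 2.6 asks whether optimal guarantees are possible with no condition on magnitudes. Since random signs make the outliers symmetric, one might expect the same rate to persist.

**Our aim is to find the optimal rate in this framework.** For $s\le p^{0.99}$, and for incoherent designs with $p\ge n$ and a bounded empirical fifth moment, it is
$$\sigma^2\left[\frac{s\log p}{n}+\Big(\frac on\Big)^{4/3}\Big(\frac{s\log p}{n}\Big)^{2/3}\right]. \tag{2}$$
Thus a guarantee free of $o$ is possible exactly when $o\lesssim n^{3/4}(s\log p)^{1/4}$. Beyond that point it fails for every estimator. To our knowledge, no lower bound growing with $o$ was previously available in this model, because the bounds in [10, 12] do not keep the signs of the outliers random.

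The exponents have a simple informal explanation. Put $\varepsilon=o/n$ and $\sigma=1$. A smooth odd score function that levels off at height $T$ has variance of order $1+\varepsilon T^2$. Expand it in powers of the noise at a corrupted observation. The random sign cancels the even terms and centering cancels the linear term, but the cubic term leaves a bias of order $\varepsilon T^{-2}$. Minimizing $(1+\varepsilon T^2)s\log(p)/n+\varepsilon^2T^{-4}$ gives (2). Our main construction shows that no other use of the data does better. By matching the size of each outlier to the direction in which its noise coordinate is skewed, one can translate the whole bulk of the error distribution.

Trading bias for variance through a growing threshold is familiar from adaptive Huber regression [17]. Sums of a centered noise and an oblivious one appear in [8], and convolution with an unknown symmetric law is studied for i.i.d. data in [6]. These works do not contain the rate (2).

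### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{\max}=\max_{i,j}|X_{ij}|$. Columns and rows of $X$ are $X_j$ and $X^i$. The submatrix with rows in $W$ and columns in $U$ is $X_{W,U}$. The coherence is $\mu(X)=\max_{j\ne k}|\langle X_j,X_k\rangle|/n$. The vector of absolute values of $\theta$ is $|\theta|$, and KL is the Kullback–Leibler divergence. Constants $C,c>0$ may change between occurrences. Unless stated otherwise, they depend only on the integer $r$ introduced below.

## 2. Main results

Throughout, $3\le n\le p$, $s,o\ge1$ and $\varepsilon=o/n$. The first assumption is, up to constants, Assumptions 2.1 and 2.3 of [15].

**Assumption 2.1.** For a sufficiently small absolute constant $\delta>0$,
$$\mu(X)\vee\frac{\|X\|_{\max}}{\sqrt n}\le\frac{\delta}{\log p},\qquad \frac sp\cdot\frac{\|X\|^2}{n}+\frac on\le\frac{\delta^2}{\log p}.$$

**Assumption 2.2.** The supports $S$ and $O$ are independent and uniform among sets of their sizes. Given $S$, the signs of $\beta_*$ are independent and uniform. Given $(\beta_*,|\theta_*|)$, the signs of $\theta_*$ are independent and uniform. The magnitudes are otherwise unrestricted.

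**Assumption 2.3.** The noise is independent of $(\beta_*,\theta_*)$. Its coordinates are independent, have variance $\sigma^2$, and satisfy $\mathbb Ee^{t\xi_i}\le e^{\sigma^2t^2}$ for all $t$. For a given odd integer $r\ge3$, we have $\mathbb E\xi_i^k=0$ for all odd $k<r$.

For $r=3$ the last requirement only says that the noise is centered, as in [15]. Larger values of $r$ move the noise toward symmetry. An *instance* is a joint law of $(\beta_*,\theta_*,\xi)$ satisfying Assumptions 2.2 and 2.3. Define
$$\Psi_r(d)=\frac dn\cdot\frac on\Big(\frac od\Big)^{1/r},\qquad\text{so that}\qquad \Psi_3(d)=\Big(\frac on\Big)^{4/3}\Big(\frac dn\Big)^{2/3}.$$

### 2.1. The lower bound

**Theorem 2.1.** *Let $X$ satisfy Assumption 2.1 and*
$$\frac1{np}\sum_{i,j}|X_{ij}|^5\le K. \tag{3}$$
*Put $d=s\log(p/s)$. There is $c=c(r,K)>0$ such that the following holds for every estimator $\hat\beta$, even one that knows $s$, $o$ and $\sigma$.*

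*(a) For some instance, with probability at least $1/4$,*
$$\mathcal R(\hat\beta)\ge c\,\sigma^2\big(d/n+\Psi_r(d)\big).$$

*(b) For some instance in which $\sqrt n|\theta_{*,i}|=a_i\mathbf 1\{i\in O\}$ with deterministic $a_i>0$, with probability at least $1/4$,*
$$\mathcal R(\hat\beta)\ge c\,\sigma^2\big(d/n+\Psi_r(s)\big).$$

In the hard instances all nonzero coefficients have the same magnitude. The term $\Psi_r$ is produced by just two noise densities, which are mirror images of each other. In part (a), the numbers $a_i$ are deterministic functions of $\beta_*$. In neither part do they depend on $O$, on the outlier signs or on the realized noise.

A standardized Gaussian design satisfies the hypotheses with high probability when $\log^3p\le cn$ and $s,o\le cn/\log p$. For example, take $r=3$, $p=n^2$, $s=1$ and $o\asymp n/\log n$. Then part (a) gives an error of order at least $\sigma^2(n\log n)^{-2/3}$, against $\sigma^2\log(n)/n$ for large magnitudes.

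### 2.2. Upper bounds

**Theorem 2.2.** *Let $X$ satisfy Assumption 2.1. There is an estimator, depending on $X,s,o,\sigma,r$, such that for every instance, with probability at least $1-Cp^{-3}$,*
$$\mathcal R(\hat\beta)\le C\sigma^2\left(\frac{s\log p}{n}+\Psi_r(s\log p)\right). \tag{4}$$

**Corollary 2.3.** *Under Assumption 2.1, condition (3) and $s\le p^{0.99}$, the bound (4) is minimax optimal up to a factor depending on $r$ and $K$. For $r=3$ it is the rate (2).*

This follows from the two theorems because $\log(p/s)\ge0.01\log p$. For comparison, the contamination term stated in [15, Theorem 2.2] is at least of order $\varepsilon^2$, whereas $\Psi_3(d)=\varepsilon^2(d/o)^{2/3}$.

The estimator in Theorem 2.2 searches over supports. For flatter designs a convex program suffices. Fix an odd $C^\infty$ function $\psi$ with $0\le\psi'\le1$ that equals $x$ on $[-1,1]$ and is constant on $[2,\infty)$. Let $\psi_t(x)=t\psi(x/t)$ and $\Phi_t(x)=\int_0^x\psi_t$. Set
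$$T_0=8\sqrt{\log p},\qquad T=T_0\vee\Big(\frac{o}{s\log p}\Big)^{1/(2r)},\qquad \tau^2=(1+\varepsilon T^2)\log p. \tag{5}$$

**Theorem 2.4.** *Let $X$ satisfy Assumption 2.1 and $\|X\|_{\max}/\sqrt n\le c/(s+n^{1/6}\log p)$ for a sufficiently small $c$. Let $\lambda=2C_1\sigma\tau/\sqrt n$, where $C_1$ is the constant in Lemma C.3. For every instance, with probability at least $1-Cp^{-3}$, every minimizer of*
$$\frac1n\sum_{i=1}^n\Phi_{\sigma T}(Y_i-X^i\beta)+\lambda\|\beta\|_1$$
*satisfies (4).*

### 2.3. Identically distributed noise

The lower bound uses two noise distributions. One would not be enough, however skewed.

**Theorem 2.5.** *Let $X$ satisfy Assumption 2.1 and have centered columns. There is an estimator, depending only on $X,s,o,\sigma$, such that for every instance with identically distributed noise coordinates, $\mathcal R(\hat\beta)\le C\sigma^2s\log(p)/n$ with probability at least $1-Cp^{-3}$.*

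The proof symmetrizes the errors by pairwise differences, a device from rank regression [11].

**Remark 2.6.** Two questions remain open. We do not know whether (4) can be attained in polynomial time under Assumption 2.1 alone. For deterministic outlier magnitudes, the contamination terms in Theorems 2.1(b) and 2.2 differ by a factor $(\log p)^{1-1/r}$.

# Supplementary Material

## A. Poissonization and a sampling inequality

By scaling, we take $\sigma=1$ from now on. Let
$$A=X/\sqrt n,\qquad M=[A\mid I_n],\qquad N=p+n,\qquad H=M^\top M-I_N.$$
We identify observation $i$ with column $p+i$ of $M$, so that $\mathcal I=S\cup O\subseteq[N]$. Vectors are padded with zeros accordingly.

Put $\pi_j=s/p$ for $j\le p$, $\pi_j=\varepsilon$ for $j>p$, and $\kappa=\delta^2/\log p$. Assumption 2.1 gives
$$\|H\|_{\max}\le\frac\delta{\log p},\qquad \sum_j\pi_j\langle M_j,z\rangle^2\le\kappa\|z\|^2\quad\text{for all }z\in\mathbb R^n. \tag{6}$$
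Taking $z=M_k$ shows that $\pi_k\le\kappa$ and $\sum_j\pi_jH_{jk}^2\le\kappa$. In particular $p\ge p/s\ge\delta^{-2}$, so both $p$ and $p/s$ are large.

We use the Poissonization inequality of [15, Lemma A.2], which follows from [16, Lemma 7]. It says that an event increasing in $\mathcal I$ has at most four times the probability it would have if each $j$ were selected independently with probability $\pi_j$. The next lemma uses the contraction argument known from $\ell_1$ row sampling [18, 4].

**Lemma A.1.** *Let $\varphi_1,\dots,\varphi_N:\mathbb R\to[0,\infty)$ be 1-Lipschitz and vanish at zero. With probability at least $1-16p^{-4}$,*
$$\sum_{j\in\mathcal I}\varphi_j((Hx)_j)\le\sum_{j=1}^N\pi_j\varphi_j((Hx)_j)+24\delta\qquad\text{whenever }\|x\|_1\le1.$$

*Proof.* The failure event is increasing in $\mathcal I$. Take independent selectors $\chi_j$ with means $\pi_j$, and let
$$Z=\sup_{\|x\|_1\le1}\Big|\sum_j(\chi_j-\pi_j)\varphi_j((Hx)_j)\Big|.$$
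Let $\zeta_j$ be independent uniform signs and $t=\log(p)/(4\delta)$. Symmetrization and the contraction principle [13, Theorem 4.12] each cost a factor two in the exponent. Hence
$$\mathbb Ee^{tZ}\le\mathbb E\exp\Big(4t\max_k\Big|\sum_j\zeta_j\chi_jH_{jk}\Big|\Big)\le2N\max_k\exp\Big(\sum_j\pi_j\big(\cosh(4tH_{jk})-1\big)\Big).$$
Since $|4tH_{jk}|\le1$ and $\cosh y-1\le y^2$ on $[-1,1]$, this is at most $4p\,e^{16t^2\kappa}=4p^2$. Markov's inequality gives $\mathbb P(Z>24\delta)\le4p^{-4}$, and Poissonization finishes the proof. □

Choose $\varphi_j(z)=|z|\mathbf 1\{j>p\}$. With the same probability,
$$\|(Ax)_O\|_1\le\varepsilon\sqrt n\,\|Ax\|+24\delta\|x\|_1\qquad\text{for all }x\in\mathbb R^p. \tag{7}$$

## B. Norms of submatrices

Both bounds require us to control the union of two supports that need not be independent. We therefore use a property that is stable under unions.

**Definition B.1.** A set $U\subseteq[N]$ is *$\alpha$-regular* if, for all $v$ supported on $U$ and all $x\in\mathbb R^N$,
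$$|\langle v,Hx\rangle|\le\alpha\left(\frac{\|v\|\,\|Mx\|}{\sqrt{\log p}}+\|v\|_\infty\|x\|_1\right).$$

Subsets of an $\alpha$-regular set are $\alpha$-regular. A union of two $\alpha$-regular sets is $2\alpha$-regular, as one sees by splitting $v$. From now on $\alpha=26\delta$.

**Lemma B.1.** *The set $\mathcal I$ is $\alpha$-regular with probability at least $1-16p^{-3}$.*

*Proof.* For $t>0$ let $\varphi^t(z)=\sup_{|y|\le1}(yz-ty^2/2)$. This function is nonnegative, 1-Lipschitz and at most $z^2/(2t)$. Apply Lemma A.1 to $\varphi^t$ for each $t\in\{1,2^{-1},\dots,2^{1-p}\}$.

By homogeneity, assume $\|v\|_\infty=\|x\|_1=1$. Since $(Hx)_j=\langle M_j,Mx\rangle-x_j$,
$$\varphi^t((Hx)_j)\le\frac{\langle M_j,Mx\rangle^2}{2t}+|x_j|.$$
Together with (6), this yields
$$|\langle v,Hx\rangle|\le\frac{t\|v\|^2}2+\sum_{j\in\mathcal I}\varphi^t((Hx)_j)\le\frac{t\|v\|^2}2+\frac{\kappa\|Mx\|^2}{2t}+\kappa+24\delta.$$
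The number $t_*=\sqrt\kappa\,\|Mx\|/\|v\|$ is at most 1. Take the smallest grid point $t\ge t_*$, so that $t\le2t_*\vee2^{1-p}$. As $2^{-p}N\le\delta$ and $\kappa\le\delta$, the bound is at most $\frac32\sqrt\kappa\,\|v\|\|Mx\|+26\delta$. □

**Lemma B.2.** *If $U$ is $2\alpha$-regular, then*
$$\|H_{U,U}\|\le40\alpha,\qquad \max_{k\in[N]}\|H_{U,\{k\}}\|\le\frac{3\alpha}{\sqrt{\log p}}.$$

*Proof.* For the second claim take $v=H_{U,\{k\}}$, and let $x$ be the $k$-th basis vector. Then $y=\|v\|\sqrt{\log p}$ satisfies $y^2\le2\alpha(y+\delta)$, so $y\le3\alpha$.

For the first claim we use a dyadic decomposition, as in [2]. Let $\gamma=\|H_{U,U}\|$, let $x$ be a unit vector supported on $U$, and put $L=\lceil\log_2N\rceil\le2\log p$. For $1\le l<L$, let $x^{(l)}$ keep the entries with $2^{-l}<|x_j|\le2^{1-l}$. Let $x^{(L)}$ keep the rest. With $z^{(l)}=x^{(l)}+2\sum_{k<l}x^{(k)}$, symmetry of $H$ gives
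$$\langle x,Hx\rangle=\sum_l\langle x^{(l)},Hz^{(l)}\rangle.$$
We have $\|Mz^{(l)}\|\le2\sqrt{1+\gamma}$ and $\sum_l\|x^{(l)}\|\le\sqrt L$. Also,
$$\sum_l\|x^{(l)}\|_\infty\|z^{(l)}\|_1\le8\sum_k2^{-k}\|x^{(k)}\|_1\le8\big(1+2^{-L}\sqrt N\big)\le16.$$
Regularity now implies $\gamma\le2\alpha(3\sqrt{1+\gamma}+16)$. For small $\alpha$ this gives $\gamma\le40\alpha$. □

## C. Technical lemmas

### C.1. Hiding a shift with symmetric outliers

Let $\phi$ and $g$ be the densities of $N(0,1)$ and $N(0,1/2)$, so that $g*g=\phi$. Choose $c_0>0$ such that $c_0|g^{(r)}|\le\phi$ and $c_0|t|^{r-2}e^{-t^2/4}\le1/2$ for all $t$. Define
$$\phi_\omega=\phi+\omega c_0g^{(r)},\qquad\omega\in\{+1,-1\}.$$
These two densities are mirror images, and their moments of order less than $r$ are those of $\phi$. Their moment generating functions are at most
$$e^{t^2/2}+c_0|t|^re^{t^2/4}\le e^{t^2/2}(1+t^2/2)\le e^{t^2}.$$
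Both are therefore allowed by Assumption 2.3.

**Lemma C.1.** *Let $0<\eta\le1/2$, $\Lambda\ge1$ and $m_0=c\,\eta\Lambda^{1-r}$, with $c\le1$ sufficiently small. For each $m\in\mathbb R$ there are even probability densities $q_{m,+1},q_{m,-1}$ such that the densities*
$$f_m=\frac12\sum_{\omega=\pm1}\big[(1-\eta)\phi_\omega+\eta\,\phi_\omega*q_{m,\omega}\big]$$
*satisfy*
$$\mathrm{KL}\big(f_m(\cdot-m)\,\big\|\,f_0\big)\le C\,\frac{m^2}{\eta\Lambda^2}\Big(1+\frac{|m|}{m_0}\Big)^3. \tag{8}$$

A shift by $m$ would ordinarily cost a divergence of order $m^2$. For $|m|\le m_0$, the lemma divides this cost by $\eta\Lambda^2$.

*Proof.* Let $\ell(x)=e^{-|x|/\Lambda}/(2\Lambda)$, and suppose first that $|m|\le1$.

*Construction.* Fix an even function $k$ with the following properties: it is supported in $[-1,1]$, is smooth away from zero, equals $|x|^{r-2}/(2(r-2)!)$ near zero, and has integral zero. Since $r$ is odd, its distributional derivative of order $r-1$ is the unit point mass at zero plus a smooth function $h$ supported in $[-1,1]$. Put
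$$t=\frac{\Lambda}{1+|m|/m_0},\qquad k_t(x)=t^{r-2}k(x/t),\qquad h_t(x)=t^{-1}h(x/t).$$
Then $k_t^{(r-1)}$ is the unit point mass plus $h_t$. Hence
$$k_t*\phi^{(r)}=\phi'+h_t'*\phi. \tag{9}$$
Define
$$q_{m,\omega}=\ell+\omega w,\qquad w=\frac{(1-\eta)m}{c_0\eta}\,k_t*g.$$

The function $w$ is even and has integral zero. Since $t\le\Lambda$, we have $|k_t|\le Ct^{r-2}\Lambda\ell$ and $|m|t^{r-2}\le m_0\Lambda^{r-2}$. The inequality $\ell(x-y)\le e^{|y|}\ell(x)$ gives $\ell*g\le C\ell$. Consequently $|w|\le Cm_0\Lambda^{r-1}\ell/\eta\le\ell$, so $q_{m,\pm1}$ are probability densities.

*Divergence.* Averaging over $\omega$ and applying (9),
$$f_m=(1-\eta)\phi+\eta\,\phi*\ell+\eta c_0\,g^{(r)}*w=(1-\eta)(\phi+m\phi')+\phi*\big(\eta\ell+(1-\eta)mh_t'\big).$$
We compare this with
$$F=f_0(\cdot+m)=(1-\eta)\phi(\cdot+m)+\eta\,\phi*\ell(\cdot+m).$$
The divergence in (8) equals $\mathrm{KL}(f_m\|F)$, which is at most $\int(f_m-F)^2/F$. By the Cauchy–Schwarz inequality, applied to the sum and then to the convolution, the latter is at most
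$$\int\frac{\big(\phi+m\phi'-\phi(\cdot+m)\big)^2}{\phi(\cdot+m)}+\int\frac{\big(\eta\ell-\eta\ell(\cdot+m)+(1-\eta)mh_t'\big)^2}{\eta\,\ell(\cdot+m)}.$$

The first integral is at most $Cm^4$ by Taylor's formula, because $|\phi''(y-z)|\le C(1+y^2)e^{|y|}\phi(y)$ for $|z|\le1$. For the second we use three facts:

- $|\ell-\ell(\cdot+m)|\le C|m|\,\ell(\cdot+m)/\Lambda$;
- $\ell(\cdot+m)\ge c/\Lambda$ on $[-t,t]$;
- $\int(h_t')^2=Ct^{-3}$.

The total is thus at most
$$C\Big(m^4+\frac{\eta m^2}{\Lambda^2}+\frac{m^2\Lambda}{\eta t^3}\Big).$$
The last term is the expression in (8), and it dominates the middle one. It also dominates $m^4$, since $\eta\Lambda^2m_0^2\le1$.

For $|m|>1$ take $q_{m,\omega}=\ell$. Then $f_m=f_0$ is the convolution of $\phi$ with a probability measure. By data processing, the divergence is at most $m^2/2\le m^4$, and (8) follows as before. □

### C.2. A testing lemma

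**Lemma C.2.** *Let $\beta,\beta'$ be independent and uniform among $s$-sparse vectors whose nonzero entries are $\pm R/\sqrt s$. Let $\mathbb P,\mathbb Q$ be joint laws of $(\beta,\beta',Y)$ with this marginal. Assume one of the following:*

*(a) $D=s\log(p/s)$, and $Y$ is independent of $\beta$ under $\mathbb Q$;*

*(b) $D=s$, and the conditional law of $Y$ under $\mathbb Q$ depends only on $\beta+\beta'$.*

*If $\mathrm{KL}(\mathbb P\|\mathbb Q)\le D/400$, then every estimator satisfies*
$$\mathbb P\big(\|A(\hat\beta(Y)-\beta)\|^2\le R^2/200\big)\le0.7.$$

*Proof.* Let $S,S'$ be the two supports. Let $\mathcal G$ be the event that $S$ is $\alpha$-regular and $|S\cap S'|\le s/2$. By Lemma B.1 and Markov's inequality, $\mathbb P(\mathcal G^c)\le16p^{-3}+2s/p\le0.1$. Let $E$ be the intersection of $\mathcal G$ with the event in the statement.

Fix $Y$, and consider two values of $\beta$ compatible with $E$. By Lemma B.2, their squared distance is at most $2\cdot4R^2/200=R^2/25$. Hence their supports have a symmetric difference of size at most $s/25$.

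In case (a), it follows that
$$\mathbb Q(E)\le\max_{|S_0|=s}\mathbb Q(|S\cap S_0|\ge s/2)\le2^s(s/p)^{s/2}\le e^{-D/4}\le\tfrac12.$$

In case (b), condition on $Y$ and on all the unordered pairs $\{\beta_j,\beta_j'\}$. These determine $S\cap S'$ and $S\triangle S'$. Write $|S\triangle S'|=2k$; on $\mathcal G$ we have $k\ge s/2$. Under $\mathbb Q$, the set $S\setminus S'$ is conditionally uniform among the $\binom{2k}k\ge2^k$ halves of $S\triangle S'$. By the binary entropy bound, at most $\sum_{i\le2k/25}\binom{2k}i\le2^{k/2}$ halves are compatible with $E$. Moreover, a half and its complement cannot both be compatible.

In both cases, then, $\mathbb Q(E)\le\frac12\wedge2^{-D/4}$. If $D<8$, Pinsker's inequality gives $\mathbb P(E)\le0.6$. If $D\ge8$, the same bound follows from Fano's inequality in the form
$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.$$
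Adding $\mathbb P(\mathcal G^c)$ proves the claim. □

### C.3. The score at the true signal

Write $b_*=\sqrt n\beta_*$, $e(b)=Y-Ab$ and $e=e(b_*)=\sqrt n\theta_*+\xi$. With $T_0,T,\tau$ as in (5), call an entry $A_{ij}$ *large* if
$$|A_{ij}|>\nu_0:=\frac{\tau}{T\log p}.$$
Large entries are given a lower threshold: let $T_{ij}=T_0$ for them, and $T_{ij}=T$ otherwise. Define the score $G(b)\in\mathbb R^p$ by
$$G_j(b)=\sum_{i=1}^nA_{ij}\,\psi_{T_{ij}}(e_i(b)).$$

**Lemma C.3.** *There is a constant $C_1$ such that, for every instance, the following event $\mathcal E$ has probability at least $1-Cp^{-3}$. The set $\mathcal I$ is $\alpha$-regular, $\|\xi\|_\infty\le T_0/2$, no column has more than $8\log p$ large entries in the rows $O$, and $b=b_*$ satisfies*
$$|\langle G(b),x\rangle|\le C_1\tau\big(\|x\|_1+\sqrt s\,\|Ax\|\big)\qquad\text{for all }x\in\mathbb R^p. \tag{10}$$

*Proof.* Regularity is Lemma B.1. The noise bound follows from $\mathbb P(|\xi_i|>y)\le2e^{-y^2/4}$. We may also assume (7).

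Put $w_{ij}=1\wedge(A_{ij}^2/\nu_0^2)$. The mean of $\sum_{i\in O}w_{ij}$ is at most $\varepsilon/\nu_0^2\le\log p$. By Poissonization and Chernoff's bound, these sums are all at most $8\log p$ with probability at least $1-4p^{-7}$. This bounds the number of large entries. Since $A_{ij}^2T_{ij}^2\le w_{ij}\tau^2/\log^2p$ for both kinds of entries, it also gives
$$\sum_{i\in O}A_{ij}^2T_{ij}^2\le\frac{8\tau^2}{\log p}. \tag{11}$$

*Fluctuations.* Condition on $(\beta_*,|\theta_*|)$ for the rest of the proof. The summands of $G_j(b_*)$ are then independent. They are bounded by $|A_{ij}\xi_i|$ for $i\notin O$, and by $2|A_{ij}|T_{ij}$ for $i\in O$. By (11) and Hoeffding's inequality for sub-Gaussian variables,
$$\|G(b_*)-\mathbb EG(b_*)\|_\infty\le C\tau$$
with probability at least $1-p^{-3}$.

*Bias.* Let $t\ge T_0$. For $i\notin O$,
$$|\mathbb E\psi_t(e_i)|\le\mathbb E|\xi_i|\mathbf 1\{|\xi_i|>T_0\}\le p^{-1}.$$
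For $i\in O$, put $a=\sqrt n|\theta_{*,i}|$. Averaging over the sign gives $\mathbb E\psi_t(e_i)=\mathbb EF(\xi_i)$, where
$$F(y)=\tfrac12\big[\psi_t(a+y)-\psi_t(a-y)\big].$$
This function is odd, and $|F^{(r)}|\le Ct^{1-r}$. Its Taylor polynomial of degree $r-1$, evaluated at $\xi_i$, has mean zero by Assumption 2.3. Hence $|\mathbb E\psi_t(e_i)|\le Ct^{1-r}$, uniformly in $a$.

Let $v_i=\mathbf 1\{i\in O\}\,\mathbb E\psi_T(e_i)$. The difference between $\mathbb EG_j(b_*)$ and $(A^\top v)_j$ comes from the clean rows and from the large entries in the rows $O$. It is at most
$$\frac{\sqrt n}p+C\cdot8\log p\cdot\frac\delta{\log p}\le C.$$
Finally, (7) gives
$$|\langle v,Ax\rangle|\le CT^{1-r}\big(\varepsilon\sqrt n\,\|Ax\|+\|x\|_1\big),$$
and $n\varepsilon^2T^{2-2r}=\varepsilon T^2\cdot o\,T^{-2r}\le s\tau^2$. These estimates prove (10). □

## D. Proofs

### D.1. Proof of Theorem 2.1

It suffices to prove the lower bound for each of the two terms separately. We take $\beta_*=\beta$, with $\beta,\beta'$ as in Lemma C.2.

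*The term $d/n$.* Take Gaussian noise, $a_i=1$ and $R^2=d/(200n)$. Let $\mathbb Q$ be the law obtained by deleting $X\beta$ from $Y$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\tfrac12\mathbb E\|X\beta\|^2=\tfrac12nR^2=d/400,$$
and Lemma C.2(a) applies. This instance serves for both parts of the theorem.

*The term $\Psi_r$.* Let $D=d$ in part (a) and $D=s$ in part (b). If $o\le D$, then $\Psi_r(D)\le d/n$ and there is nothing more to prove. Otherwise, apply Lemma C.1 with
$$\eta=\varepsilon/50,\qquad\Lambda=(Lo/D)^{1/(2r)},$$
where $L=L(r,K)\ge1$ is chosen below. Set $R=m_0$, so that $R^2=c(r,K)\Psi_r(D)$. Define the vector
$$m=X\beta\ \text{ in part (a)},\qquad m=-X\beta'\ \text{ in part (b)}.$$
In part (a) the errors will hide the signal. In part (b) they will imitate a second signal.

We choose the instance at random, independently of $\beta,\beta'$, $O$ and the outlier signs.

1. Draw independent uniform signs $\omega_i$ and independent Bernoulli$(1/50)$ variables $B_i$.
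2. For each of the finitely many possible vectors $m$, draw $Z_i(m)\sim q_{m_i,\omega_i}$, independently given $\omega$.
3. Give $\xi_i$ the density $\phi_{\omega_i}$, and use the magnitudes $a_i=B_i|Z_i(m)|$ at the realized $m$.

Zero magnitudes will be removed at the end.

The set $\{i\in O:B_i=1\}$ is independent of the other variables that determine $Y$. It is uniform given its size, which is $\mathrm{Bin}(o,1/50)$. A binomial law with success probability $q$ is within total variation distance $q$ of the Poisson law with the same mean [1]. We may therefore replace this set by one that contains each $i\in[n]$ independently with probability $\eta$, at a total variation cost of at most $0.04$. Call the resulting joint law $\mathbb P$.

Under $\mathbb P$, given $(\beta,\beta')$, the errors $Y_i-(X\beta)_i$ are independent with densities $f_{m_i}$. Here we use that the densities $q_{m_i,\omega}$ are even. Let $\mathbb Q$ be the law under which, given $(\beta,\beta')$, the variables $Y_i-(X\beta)_i+m_i$ are independent with density $f_0$. Then $\mathbb Q$ satisfies the corresponding hypothesis of Lemma C.2.

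The inequalities of Khintchine and Hölder give
$$\mathbb E|m_i|^5\le Cm_0^5\,\mathbb E\Big(\frac1s\sum_{j\in S}X_{ij}^2\Big)^{5/2}\le\frac{Cm_0^5}p\sum_{j=1}^p|X_{ij}|^5.$$
By (8) and (3),
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{Cm_0^2}{\eta\Lambda^2}\sum_{i=1}^n\mathbb E\Big(1+\frac{|m_i|^5}{m_0^5}\Big)\le C(1+K)\frac{o}{\Lambda^{2r}}=\frac{C(1+K)}{L}\,D.$$
Choose $L$ so that this is at most $D/400$. By Lemma C.2, $\mathcal R(\hat\beta)>R^2/200$ with $\mathbb P$-probability at least $0.3$. In the original model this probability is at least $0.26$.

Now replace the zero magnitudes by a small positive number. Translation is continuous in $L^1$, so this can be done at a total variation cost of at most $0.01$.

Finally, by averaging, some realization of $(\omega,B,Z(\cdot))$, together with $\beta'$ in part (b), has conditional failure probability at least $1/4$. This realization defines an instance. Its noise laws are fixed, and its magnitudes $a_i$ are functions of $\beta_*$ in part (a) and constants in part (b). □

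### D.2. Proof of Theorem 2.2

For $b\in\mathbb R^p$ let $O(b)=\{i:|e_i(b)|>T_0\}$. Call $b$ *admissible* if

- $|\operatorname{supp}b|\le s$ and $|O(b)|\le o$;
- $\operatorname{supp}b\cup O(b)$ is $\alpha$-regular;
- no column has more than $8\log p$ large entries in the rows $O(b)$.

Let $\hat b$ be any admissible vector satisfying (10), or zero if there is none. Put $\hat\beta=\hat b/\sqrt n$. On $\mathcal E$ we have $O(b_*)\subseteq O$, so $b_*$ is one such vector. We work on $\mathcal E$.

Write $\Delta=\hat b-b_*$, $u=A\Delta$, $U=S\cup\operatorname{supp}\hat b$ and $W=O\cup O(\hat b)$. The set $U\cup W$ is $2\alpha$-regular, so Lemma B.2 gives
$$\big|\|u\|^2-\|\Delta\|^2\big|\le40\alpha\|\Delta\|^2,\qquad\|u_W\|\le40\alpha\|\Delta\|. \tag{12}$$

Let $A'$ be the matrix that keeps only the large entries of $A$. Each column of $A'_{W,U}$ has at most $16\log p$ nonzero entries. By the Cauchy–Schwarz inequality and Lemma B.2,
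$$\|(A'_{W,U})^\top z\|^2\le16\log p\sum_{i\in W}z_i^2\sum_{j\in U}A_{ij}^2\le144\alpha^2\|z\|^2.$$
Thus $\|(A'\Delta)_W\|\le12\alpha\|\Delta\|$.

There are $\gamma_i,\gamma_i'\in[0,1]$ with
$$\psi_T(e_i)-\psi_T(e_i-u_i)=\gamma_iu_i,\qquad\psi_{T_0}(e_i)-\psi_{T_0}(e_i-u_i)=\gamma_i'u_i.$$
For $i\notin W$ both residuals lie in $[-T_0,T_0]$, so we may take $\gamma_i=\gamma_i'=1$. Therefore
$$\begin{aligned}\langle G(b_*)-G(\hat b),\Delta\rangle&=\sum_i\gamma_iu_i^2+\sum_{i\in W}(\gamma_i'-\gamma_i)u_i(A'\Delta)_i\\&\ge\|u\|^2-\|u_W\|^2-12\alpha\|u_W\|\|\Delta\|\ \ge\ \tfrac12\|\Delta\|^2.\end{aligned}$$
Both vectors satisfy (10), and $\|\Delta\|_1\le\sqrt{2s}\|\Delta\|$. So the left side is at most $C\tau\sqrt s\,\|\Delta\|$. We conclude that
$$\mathcal R(\hat\beta)=\frac{\|u\|^2}n\le\frac{Cs\tau^2}n=C\,\frac{s\log p}n\,(1+\varepsilon T^2).$$
Since $\varepsilon T_0^2\le1$, this is (4). □

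### D.3. Proof of Theorem 2.4

Put $\nu=\|A\|_{\max}$. Since $T\le8n^{1/6}\sqrt{\log p}$, we have $\nu_0\ge1/(8n^{1/6}\log p)\ge\nu$. There are thus no large entries. With $\hat b=\sqrt n\hat\beta$ and $\bar\lambda=2C_1\tau$, the optimality condition reads $G(\hat b)\in\bar\lambda\,\partial\|\hat b\|_1$.

Work on $\mathcal E$, with $\Delta$ and $u$ as above. Let
$$Q=\langle G(b_*)-G(\hat b),\Delta\rangle=\sum_i\big(\psi_T(e_i)-\psi_T(e_i-u_i)\big)u_i.$$
Every summand is nonnegative. Optimality gives $\langle G(\hat b),\Delta\rangle\ge\bar\lambda(\|\Delta\|_1-2\|\Delta_S\|_1)$. Hence, by (10),
$$Q+\tfrac12\bar\lambda\|\Delta\|_1\le\tfrac12\bar\lambda\sqrt s\,\|u\|+2\bar\lambda\|\Delta_S\|_1.$$
Regularity with $v=\operatorname{sign}(\Delta_S)$, together with Lemma B.2, gives
$$\|\Delta_S\|_1=\langle Av,u\rangle-\langle v,H\Delta\rangle\le2\sqrt s\,\|u\|+\alpha\|\Delta\|_1.$$
As $\alpha\le1/8$, the last two displays imply
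$$Q\le\tfrac92\bar\lambda\sqrt s\,\|u\|,\qquad\|\Delta\|_1\le18\sqrt s\,\|u\|,\qquad\|u\|_\infty\le18\nu\sqrt s\,\|u\|. \tag{13}$$

Next apply regularity with $v=u_O$. Since $\nu s\le c$,
$$\|u_O\|^2=\langle u_O,H\Delta\rangle\le\alpha(1+324\nu s)\|u\|^2\le\tfrac12\|u\|^2.$$
For $i\notin O$ we have $|e_i|\le T/2$, so the $i$-th summand of $Q$ is at least $|u_i|(|u_i|\wedge T/2)$. If $u\ne0$, it follows that
$$Q\ge\frac{\|u\|^2}2\Big(1\wedge\frac T{2\|u\|_\infty}\Big)\ge\frac{\|u\|^2}2\wedge\frac{T\|u\|}{72\nu\sqrt s}.$$
By (5) and Assumption 2.1, $\tau\le T$. Hence $324\bar\lambda\nu s<T$ for small $c$, and the second term of the minimum exceeds the upper bound on $Q$ in (13). Therefore $\|u\|\le9\bar\lambda\sqrt s$, which gives (4). □

### D.4. Proof of Theorem 2.5

Take $r=3$ in the definitions, and replace the score by
$$\widetilde G_j(b)=\frac1n\sum_{i,k=1}^nA_{ij}\,\psi_{2T_0}\big(e_i(b)-e_k(b)\big).$$
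Condition on $(\beta_*,|\theta_*|)$, with $\mathcal I$ being $\alpha$-regular. The noise is identically distributed, so every $e_i-e_k$ is symmetric. Hence $\mathbb E\widetilde G(b_*)=0$.

Put $c_{ij}=|A_{ij}|+n^{-1/2}$. Replacing $e_i$ by $e_i'$ changes $\widetilde G_j(b_*)$ by at most $c_{ij}(|e_i-e_i'|\wedge8T_0)$. So the $i$-th increment of its Doob martingale is bounded by $c_{ij}(|\xi_i|+1)$ for $i\notin O$, and by $8c_{ij}T_0$ for $i\in O$. The increments are conditionally centered and sub-Gaussian. Their sum is therefore sub-Gaussian, with variance proxy at most
$$C\Big(\sum_ic_{ij}^2+T_0^2\sum_{i\in O}c_{ij}^2\Big)\le C\Big(1+T_0^2\big(\|A_{O,\{j\}}\|^2+\varepsilon\big)\Big)\le C,$$
where the last step uses Lemma B.2. Consequently $\|\widetilde G(b_*)\|_\infty\le C_2\sqrt{\log p}$ with probability at least $1-p^{-3}$, for an absolute constant $C_2$.

Let $\hat b$ be any admissible vector with $\|\widetilde G(\hat b)\|_\infty\le C_2\sqrt{\log p}$, or zero if there is none. Put $\hat\beta=\hat b/\sqrt n$. Work on the intersection of the last event with $\mathcal E$, and keep the notation of Section D.2. Since $\psi_{2T_0}$ is odd, nondecreasing and equal to the identity on $[-2T_0,2T_0]$,
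$$\langle\widetilde G(b_*)-\widetilde G(\hat b),\Delta\rangle\ge\frac1{2n}\sum_{i,k\notin W}(u_i-u_k)^2=\frac{n-|W|}n\|u_{W^c}\|^2-\frac1n\Big(\sum_{i\in W}u_i\Big)^2.$$
The equality uses $\sum_iu_i=0$, which holds because the columns are centered. By (12) and $|W|\le2o$, the right side is at least $\|\Delta\|^2/2$. The left side is at most $2C_2\sqrt{2s\log p}\,\|\Delta\|$. Hence $\mathcal R(\hat\beta)=\|u\|^2/n\le Cs\log(p)/n$. □
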